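# A Cube-Root Law for Certifying Expected Shortfall Regret with Misspecified Risk Engines

Claude

*Autonomous unpublished manuscript*

## Highlights

- Audit Expected Shortfall contributions at stress portfolios chosen by the engine, with no covering mesh.
- On a Euclidean ball of portfolios with bounded tail second moments, convert engine error $\delta$ into a certificate of order $\delta^{1/3}$ plus sampling error.
- Keep the certificate valid even when every engine is wrong.
- Show that the worst-case exponent $1/3$ cannot be improved when tail observations are polynomially fewer than assets.

## Abstract

If a mix of $M$ tail-risk engines reproduces all relative Expected Shortfall differences within $\delta$, its optimal portfolio has regret at most $\delta$. We ask how much of this guarantee an i.i.d. holdout can certify when the certificate must remain valid for wrong engines. We consider $n$ free portfolio weights in a Euclidean ball, $N$ expected tail observations, and normalized bounds on tail second moments and Value-at-Risk contributions. At fixed confidence, we construct a portfolio and a regret certificate of width
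$$O\Big(\delta^{1/3}+\sqrt{(M+\sqrt n)/N}\Big).$$
The cube root is unavoidable. If $N\le n^{1-\gamma}$, $n$ is large and $n^{-c\gamma}\le\delta\le1$, there is a single engine for which every valid rule has worst-case width at least $c\gamma^4\delta^{1/3}$. Both sampling terms are also necessary for $M\le n$, up to the trivial constant width. For engines with $H$-Lipschitz gradients, $H\ge1$, the sharp tolerance term in the same regime is $\min\{\delta^{1/3},\sqrt{H\delta}\}$. The cube-root lower bound uses laws with large higher moments, and we do not claim that the rule runs in polynomial time.

*Keywords:* Expected Shortfall, regret certificate, model misspecification, tolerant testing, minimax lower bound

## 1. Introduction

A risk committee receives a portfolio optimized on a mix of tail-risk engines. Its holdout sample contains fewer tail events than there are assets, and it must say how far from optimal the portfolio could be. Fan (2026) identifies the relevant measure of engine error for Expected Shortfall (ES): the largest error $\delta$ in the ES difference between two portfolios. The optimizer of an engine with error $\delta$ has true regret at most $\delta$. For bounded returns and long-only portfolios, Fan then bounds this error from the holdout by auditing a mesh of portfolios. The resulting certificate is linear in $\delta$, but a fine mesh is exponentially large in the number of assets.

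This leaves open what a short holdout can certify by any method. Our answer is that having small regret and being able to demonstrate it follow different laws. With $n$ free weights in a Euclidean ball, $M$ engines and $N$ expected tail observations, the best worst-case width of a valid certificate has order
$$\min\Big\{1,\ \delta^{1/3}+\sqrt{\frac{M+\sqrt n}{N}}\Big\}.\tag{1.1}$$
This holds under the regularity conditions of Section 2, for large $n$, $M\le n$, $N\le n^{1-\gamma}$ and $n^{-c\gamma}\le\delta\le1$. In this regime, certifying regret $\varepsilon$ requires engine accuracy of order $\varepsilon^3$, although accuracy $\varepsilon$ suffices to achieve that regret.

*From risk values to risk contributions.* Convexity bounds regret in terms of ES gradients, that is, risk contributions. A predicted gradient can be checked from order $\sqrt n$ observations. However, an engine with accurate values can have very inaccurate gradients, especially at the kinks of a scenario-based optimizer. Isotropic smoothing removes kinks only at a cost that grows with the dimension (Duchi et al., 2012). We instead audit the nearby portfolios that the engine regards as most dangerous after a quadratic penalty. At these *stress portfolios*, accurate values force accurate gradients in every dimension.

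*Why the loss is real.* A few sectors with a harmless local engine error can conceal a small but exploitable error in almost all other sectors. A fraction of order $\varepsilon^2$ of sectors, each misvalued by $\varepsilon$, conceals regret of order $\varepsilon$. The total engine error is then of order $\varepsilon^3$.

### 1.1. Contributions

1. *Dimension-free transfer from values to gradients.* Lemmas 2.3 and 3.1 construct stress portfolios from the engine alone. They work simultaneously for every convex Lipschitz risk function close to the engine, without differentiability.
2. *A mesh-free certificate.* Theorem 3.1 attains (1.1). It covers any compact convex feasible set on which, together with a surrounding ball, the engine error is measured. A version with one extra sampling term needs only tail second moments.
3. *Optimality of the cube root.* Theorem 4.1 is a lower bound for all valid rules on the ball. Corollary 4.2 gives the sharp rate, including its dependence on engine curvature.

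### 1.2. Positioning

Table I lists the neighboring problems. The $\sqrt n$ sample size is the classical cost of testing a mean (Ingster and Suslina, 2003), and we do not claim it as new. The new object is the price of an error in the *values* of a convex objective.

Table I: Neighboring validation problems.

| Stream | Side information | Target |
|---|---|---|
| This paper | untrusted engines with value error $\delta$ | minimax width of a regret certificate |
| Fan (2026) | untrusted engines and an audit mesh | regret bound through a uniform engine audit |
| Mak et al. (1999); Guigues et al. (2017); van Beesten et al. (2024) | at most a candidate decision | bounds on optimal values and optimality gaps |
| Goldwasser et al. (2021); Mutreja and Shafer (2023) | an untrusted prover | verification of a learned hypothesis |
| Canonne et al. (2022); Kania et al. (2025) | an approximate null law | tolerant goodness-of-fit testing |

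*Core neighbor.* Tolerant testing is closest in method. For discrete laws and Gaussian sequences under $\ell_1$ distance, Canonne et al. (2022) and Kania et al. (2025) find an intermediate regime in which the detectable separation grows as the square root of the tolerance. There, one distance defines both hypotheses. Here, the tolerance concerns a risk function and the conclusion concerns its minimizer. We recover a square root for engines of bounded curvature and obtain a cube root in general.

Guigues et al. (2017) give dimension-free confidence bounds when the norm of the stochastic subgradient is controlled. Under our assumptions, that norm can be of order $\sqrt n$. Kong and Valiant (2018) estimate optimal least-squares risk from sublinear samples without an engine. Du et al. (2026) backtest a scalar ES forecast built from many predictors.

Several tools are borrowed. The stress construction is a sup-convolution (Lasry and Lions, 1986), related to farthest-point and differentiability arguments of Edelstein (1966) and Asplund (1968). Averaged subgradients serve as certificates in Lan et al. (2012). We choose the mix by minimum distance in the manner of Yatracos (1985) and use a cross-product statistic as in Chen and Qin (2010). The lower bound combines moment-matched priors (Lepski et al., 1999) with hidden non-Gaussian directions (Diakonikolas et al., 2017).

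## 2. Problem setting and the stress-audit rule

This section defines the certification problem and builds the rule. Norms of vectors are Euclidean, $\mathbb B$ is the unit ball of $\mathbb R^n$, and $c,C$ denote positive absolute constants.

### 2.1. Feasible set and loss

There are $n+1$ assets with return vector $R$. Fix a fully invested benchmark $w^0$ and a matrix $V$ whose $n$ columns form a basis of the zero-cost positions. The portfolio $w^0+Vx$ loses
$$L(x)=Y+\langle x,Z\rangle,\qquad Y=-\langle w^0,R\rangle,\quad Z=-V^\top R.$$
Since $R\mapsto(Y,Z)$ is a linear bijection, we work with the law $P_0$ of $(Y,Z)$.

The feasible set $\mathcal X$ and the domain $\mathcal D$ on which engine error is measured are nonempty, compact and convex, with
$$\mathcal X\subseteq\mathcal D,\qquad \varrho\mathbb B\subseteq\mathcal D\subseteq\mathbb B,\qquad \varrho>0.$$
The *ball model* is $\mathcal X=\mathcal D=\mathbb B$, with $\varrho=1$. It describes a norm budget on active positions, as in DeMiguel et al. (2009).

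For $p=1-\alpha\in(0,1/2]$, put
$$f_0(x)=\mathrm{ES}_\alpha(L(x)),\qquad r_0(x)=f_0(x)-\min_{\mathcal X}f_0.$$
Let $U_x$ be the randomized upper-tail rank of $L(x)$. When $L(x)=l$, it equals $P_0(L(x)>l)+U'P_0(L(x)=l)$, where $U'$ is an independent uniform variable. Thus $U_x$ is uniform on $(0,1)$. The vector of ES contributions is
$$g_0(x)=\mathbb E[Z\mid U_x\le p].$$
ES is the largest conditional mean over events of probability $p$, and $\{U_x\le p\}$ attains it for $L(x)$. Hence $g_0(x)\in\partial f_0(x)$.

**Assumption 2.1** (Tail second moments). *$\mathbb E|Y|<\infty$, and $\mathrm{ES}_\alpha(\langle u,Z\rangle^2)\le\|u\|^2$ for all $u$.*

**Assumption 2.2** (Value-at-Risk contributions). *For every $x\in\mathcal D$ and almost every $t\in[p/2,3p/2]$, $\|\mathbb E[Z\mid U_x=t]\|\le1$.*

Let $\mathcal P$ be the class of laws satisfying both assumptions. The constant $1$ fixes the unit of loss. Atoms are allowed, and the benchmark loss need only be integrable. Assumption 2.1 gives, for every event $E$,
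$$\mathbb E[\langle u,Z\rangle^2\mathbf 1_E]\le\max\{p,\mathbb P(E)\}\|u\|^2.\tag{2.1}$$
In particular, $\|g_0\|\le1$, $f_0$ is $1$-Lipschitz, and $r_0\le2$ on $\mathcal X$.

### 2.2. Candidate engines and validation

An engine is the ES function of an integrable law for $(Y,Z)$. The library $f_1,\dots,f_M$ is fixed before validation, and $f_q=\sum_mq_mf_m$ for $q$ in the simplex $\Delta_M$. Following Fan (2026), let
$$d_{\mathcal D}(f,g)=\max_{\mathcal D}(f-g)-\min_{\mathcal D}(f-g).$$
The holdout consists of $T$ i.i.d. draws from $P_0$. Write $N=pT$, fix $\beta\in(0,1/10]$, and put $\ell=\log(2/\beta)$.

**Definition 2.1** (Validity and width). A rule is a possibly randomized map from the library and the holdout to a pair $(\hat x,\hat\Gamma)\in\mathcal X\times[0,\infty)$. It is *valid* if
$$\mathbb P\big(r_0(\hat x)\le\hat\Gamma\big)\ge1-\beta\qquad\text{for every }P_0\in\mathcal P.$$
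Its *width at tolerance $\delta$* is the least $w\ge 0$ such that $\mathbb P(\hat\Gamma\le w)\ge1-\beta$ for every $P_0\in\mathcal P$ with $\min_qd_{\mathcal D}(f_q,f_0)\le\delta$.

In the ball model, let $W_H(\delta)$ be the infimal width of a valid rule, maximized over libraries of at most $M$ engines with $H$-Lipschitz gradients on $\mathbb B$. The value $H=\infty$ imposes no restriction on the engines.

### 2.3. Batch estimates

Take a batch of $b$ observations with $pb\ge1$, and let $k=\lceil pb\rceil$. For each $x$, select the $k$ largest losses, breaking ties with independent uniform variables. Let $\hat f(x)$ be their mean, and let $\hat g(x)$ be the mean of the corresponding vectors $Z$. Put
$$\sigma_b^2=\frac2{pb},\qquad\omega_b^2=\frac{72}{pb}.$$

**Lemma 2.1** (Batch error). *For $P_0\in\mathcal P$ and $x\in\mathcal D$, one can write $\hat g(x)-g_0(x)=\zeta_1+\zeta_2$ with*
$$\mathbb E\|\zeta_1\|^2\le\omega_b^2,\qquad\mathbb E\zeta_2\zeta_2^\top\preceq\sigma_b^2I.\tag{2.2}$$
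*For $x,x'\in\mathcal D$, the estimate $\hat f(x)-\hat f(x')$ of $f_0(x)-f_0(x')$ has root-mean-square error at most $(\omega_b+\sigma_b)\|x-x'\|$. Under Assumption 2.1 alone, both claims hold with $\omega_b^2=\sqrt{18/(pb)}$.*

The proof is in Appendix A.1. We also use the usual *median bound*, which follows from the inequalities of Chebyshev and Hoeffding. If an odd number $K$ of independent estimates each have root-mean-square error at most $e$, their median has error at most $2e$ with probability at least $1-\exp(-K/8)$.

### 2.4. Choosing the mix

For a resolution $h>0$, define the seminorm
$$\|F\|_h=\max_{x,x'\in\mathcal D}\frac{|F(x)-F(x')|}{\max\{\|x-x'\|,h\}}.$$
Then $\|f-g\|_h\le d_{\mathcal D}(f,g)/h$ and $\|f_0\|_h\le1$.

The span of the engines, modulo constants, is a normed space of dimension at most $M$. Its unit sphere has a $1/2$-net with at most $5^M$ elements. For each element, choose a pair $(x_i,x_i')$ attaining its norm, and put
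$$\Lambda_i(F)=\frac{F(x_i)-F(x_i')}{\max\{\|x_i-x_i'\|,h\}}.$$
Every continuous $F$ satisfies $|\Lambda_i(F)|\le\|F\|_h$. Every $F$ in the span therefore satisfies
$$\|F\|_h\le2\max_i|\Lambda_i(F)|.\tag{2.3}$$

Let $K_1$ be the least odd integer that is at least $8\log(2\cdot5^M/\beta)$. Use $K_1$ batches of size $b_1=\lfloor T/(2K_1)\rfloor$, and let $\hat\Lambda_i$ be the median of $\Lambda_i(\hat f)$ over them. Choose
$$\hat q\in\arg\min_{q\in\Delta_M}\max_i|\Lambda_i(f_q)-\hat\Lambda_i|.\tag{2.4}$$

**Lemma 2.2** (Selected mix). *If $pb_1\ge1$ and $d_{\mathcal D}(f_{q^*},f_0)\le\delta$ for some $q^*$, then with probability at least $1-\beta/2$,*
$$\|f_{\hat q}-f_0\|_h\le\eta:=5\delta/h+8(\omega_{b_1}+\sigma_{b_1}).$$

*Proof.* Put $e=2(\omega_{b_1}+\sigma_{b_1})$. Lemma 2.1, the median bound and a union bound give $\max_i|\hat\Lambda_i-\Lambda_i(f_0)|\le e$ with the stated probability. The objective in (2.4) is then at most $\delta/h+e$ at $q^*$, and hence at $\hat q$. By (2.3), $\|f_{\hat q}-f_{q^*}\|_h\le4(\delta/h+e)$. Add $\|f_{q^*}-f_0\|_h\le\delta/h$. $\square$

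### 2.5. Stress portfolios

For $0<s<1$, set
$$\lambda=\varrho s/5,\qquad h=\lambda s.\tag{2.5}$$

**Lemma 2.3** (Stress design). *Let $f$ be continuous on $\mathcal D$ with $\|f\|_h\le2$. There exist $\hat x\in\mathcal X$, at most $n+1$ pairs $(z_j,a_j)$, and probability weights $\pi_j$ with the following properties.*

*(i) $\|z_j-\hat x\|\le2s$ and $z_j+h\mathbb B\subseteq\mathcal D$.*

*(ii) If $\|w\|\le h$, then $f(z_j+w)\le f(z_j)+\langle a_j,w\rangle+\|w\|^2/(2\lambda)$.*

*(iii) The vector $\bar a=\sum_j\pi_ja_j$ satisfies $\langle\bar a,x-\hat x\rangle\ge0$ for all $x\in\mathcal X$.*

*Proof.* For $x\in\mathcal X$, define
$$F(x)=\max_{\|u\|\le5\lambda}\Big\{f\big((1-s)x+u\big)-\frac{\|u\|^2}{2\lambda}\Big\}.\tag{2.6}$$
The argument of $f$ lies in $\mathcal D$ because $u/s\in\varrho\mathbb B$. Comparing a maximizer $u$ with $0$ gives $\|u\|^2/(2\lambda)\le2\max\{\|u\|,h\}$. Since $h\le\lambda$, every maximizer has $\|u\|\le4\lambda$.

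Let $\hat x$ minimize the continuous function $F$, and let $\mathcal U$ be the compact set of maximizers at $\hat x$. For $u\in\mathcal U$, put $z=(1-s)\hat x+u$ and $a=u/\lambda$. Every $u+w$ with $\|w\|\le\lambda$ is admissible in (2.6). This gives (i), and comparing $u+w$ with $u$ gives (ii).

For (iii), fix $x\in\mathcal X$. Put $x_t=\hat x+t(x-\hat x)$ and $w_t=(1-s)t(x-\hat x)$, and let $u_t$ be a maximizer at $x_t$. For small $t>0$, the vector $u_t+w_t$ is admissible at $\hat x$. Therefore
$$F(\hat x)\ge F(x_t)-\frac{2\langle u_t,w_t\rangle+\|w_t\|^2}{2\lambda}.$$
Since $F(x_t)\ge F(\hat x)$, we have $2\langle u_t,w_t\rangle+\|w_t\|^2\ge0$. Divide by $t$ and pass to a convergent subsequence as $t\downarrow0$. This yields $u\in\mathcal U$ with $\langle u,x-\hat x\rangle\ge0$.

By the bilinear minimax theorem, a single $\bar u\in\operatorname{conv}\mathcal U$ satisfies this inequality for all $x\in\mathcal X$. Carathéodory's theorem represents $\bar u$ with at most $n+1$ elements of $\mathcal U$. $\square$

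### 2.6. The rule

**Definition 2.2** (Stress-audit rule). Put $s=\max\{(\delta/\varrho)^{1/3},N^{-1/2}\}$ and use (2.5). Let $K_2$ be the least odd integer that is at least $8\ell$, and set
$$b_2=\lfloor T/(4K_2)\rfloor,\qquad\kappa=\omega_{b_2}+n^{1/4}\sigma_{b_2}.$$

1. Compute $\hat q$ from (2.4).
2. Apply Lemma 2.3 to $f_{\hat q}$.
3. Form $K_2$ disjoint pairs of unused batches of size $b_2$. For each pair, with estimates $\hat g$ and $\hat g'$, compute
$$\Big\langle\sum_j\pi_j\hat g(z_j)-\bar a,\ \sum_j\pi_j\hat g'(z_j)-\bar a\Big\rangle.\tag{2.7}$$
Let $\hat A$ be the median of these numbers.
4. Return $\hat x$ and $\hat\Gamma=\min\{2,\ 4s+2\sqrt{\max(\hat A,0)}+10\kappa\}$.

If $s\ge1$, $p\min(b_1,b_2)<1$, or $\|f_{\hat q}\|_h>2$, return any feasible portfolio with $\hat\Gamma=2$.

The choices in steps 1 and 2 range over compact sets with closed graphs, so they can be made measurably.

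## 3. Certificates and computation

We first relate regret to the distance estimated by (2.7), and then bound that distance when the library is accurate.

### 3.1. Gradient transfer and regret certificates

**Lemma 3.1** (Gradient transfer). *For a design from Lemma 2.3, let $\Delta=\sum_j\pi_jg_0(z_j)-\bar a$. Then*
$$r_0(\hat x)\le4s+2\|\Delta\|,\tag{3.1}$$
$$\|\Delta\|\le s/2+\|f-f_0\|_h.\tag{3.2}$$

*Proof.* Convexity, the Lipschitz bound and property (i) give, for $x\in\mathcal X$,
$$f_0(x)\ge f_0(z_j)+\langle g_0(z_j),x-z_j\rangle\ge f_0(\hat x)+\langle g_0(z_j),x-\hat x\rangle-4s.$$
Average over $j$, use (iii), and note that $\|x-\hat x\|\le2$. This proves (3.1).

For $\|w\|=h$, property (ii) gives
$$\langle g_0(z_j),w\rangle\le f_0(z_j+w)-f_0(z_j)\le\langle a_j,w\rangle+\frac{h^2}{2\lambda}+h\|f-f_0\|_h.$$
Maximizing over $w$ shows that $\|g_0(z_j)-a_j\|\le s/2+\|f-f_0\|_h$. Averaging proves (3.2). $\square$

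*Error budget.* Moving to the stress portfolios costs order $s$. Engine error costs $\delta/h=5\delta/(\varrho s^2)$. These terms balance at $s\asymp(\delta/\varrho)^{1/3}$.

**Theorem 3.1** (Cube-root certificate). *For every library, the stress-audit rule is valid. Its width at tolerance $\delta$ is at most*
$$C\Big[(\delta/\varrho)^{1/3}+\sqrt{\frac{M+\ell\sqrt n}{N}}\Big].\tag{3.3}$$
*If Assumption 2.2 is dropped from the definition of $\mathcal P$ and the rule uses the second value of $\omega_b$ in Lemma 2.1, the same holds with the additional term $C((M+\ell)/N)^{1/4}$.*

*Proof.* The fallback certificate $2$ is always correct. Otherwise, condition on the batches used in step 1, so that the design is fixed.

The statistic (2.7) equals $\langle\Delta+e,\Delta+e'\rangle$, where $e$ and $e'$ are independent. By Jensen's inequality, averaging over $j$ preserves (2.2). Thus $e=\zeta_1+\zeta_2$ and $e'=\zeta_1'+\zeta_2'$ satisfy those bounds. Dropping the index $b_2$, independence gives
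$$\mathbb E\langle\zeta_1,\zeta_1'\rangle^2\le\omega^4,\qquad\mathbb E\langle\zeta_1,\zeta_2'\rangle^2\le\omega^2\sigma^2,\qquad\mathbb E\langle\zeta_2,\zeta_2'\rangle^2\le n\sigma^4.$$
Hence (2.7) estimates $\|\Delta\|^2$ with root-mean-square error at most $2\kappa\|\Delta\|+\kappa^2$. By the median bound, with probability at least $1-\beta/2$,
$$\big|\hat A-\|\Delta\|^2\big|\le4\kappa\|\Delta\|+2\kappa^2.$$
For $t\ge5\kappa$ we have $t^2-4\kappa t-2\kappa^2\ge(t-5\kappa)^2$. It follows that
$$\|\Delta\|-5\kappa\le\sqrt{\max(\hat A,0)}\le\|\Delta\|+2\kappa.\tag{3.4}$$
The left inequality and (3.1) prove validity. Engine accuracy has not been used.

Now suppose some mix has error at most $\delta$. If $s\ge1$ or $p\min(b_1,b_2)<1$, then (3.3) is at least $2$ for a suitable $C$. Otherwise $\delta/h\le5s$, and so
$$\eta\le25s+C\sqrt{(M+\ell)/N},\qquad\kappa\le C\sqrt{\ell\sqrt n/N}.$$
If $\eta>1$, the claim is again trivial. If $\eta\le1$, then $\|f_{\hat q}\|_h\le2$ on the event of Lemma 2.2. With probability at least $1-\beta$, that event and (3.4) both hold, and (3.2) gives
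$$\hat\Gamma\le4s+2\|\Delta\|+14\kappa\le5s+2\eta+14\kappa.$$
This proves (3.3). The second value of $\omega_b$ adds at most $C((M+\ell)/N)^{1/4}$ to $\eta$ and to $\kappa$. $\square$

A certificate larger than (3.3) is therefore a level-$\beta$ rejection of the library at tolerance $\delta$. The coverage guarantee for $\hat\Gamma$ does not depend on that hypothesis.

**Proposition 3.1** (Smooth engines). *In the ball model, for $1\le H\le\infty$,*
$$W_H(\delta)\le C\Big[\psi_H(\delta)+\sqrt{\frac{M+\ell\sqrt n}N}\Big],\qquad\psi_H(\delta):=\min\{\delta^{1/3},\sqrt{H\delta}\},$$
*where $\psi_\infty(\delta)=\delta^{1/3}$.*

*Proof.* By Theorem 3.1, it suffices to obtain the term $\sqrt{H\delta}$ for finite $H$. Take
$$s=h=\max\{\sqrt{\delta/H},\,1/(H\sqrt N)\}.$$
In step 2, let $\hat x$ minimize $x\mapsto f_{\hat q}((1-s)x)$ on $\mathbb B$. Use the single portfolio $z_1=(1-s)\hat x$, with $a_1=\nabla f_{\hat q}(z_1)$. Properties (i)–(iii) hold with $H$ in place of $1/\lambda$. Thus (3.1) is unchanged, and (3.2) becomes $\|\Delta\|\le Hh/2+\|f_{\hat q}-f_0\|_h$. The preceding proof applies, with $s+Hh+\delta/h\le C(\sqrt{H\delta}+N^{-1/2})$. $\square$

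### 3.2. Computation

The number of audited portfolios can be made independent of $n$. Since $\|a_j\|\le4$, the mean of $\lceil s^{-2}\rceil$ independent draws of $a_j$ from $\pi$ is within $4s$ of $\bar a$ in root mean square. Choose one sample attaining this bound and keep $\bar a$ as the target. Then (3.1) is unchanged and (3.2) increases by at most $4s$.

Finding the audit is a separate matter. Step 1 uses up to $5^M$ pairs, and (2.6) is a nonconcave maximization. Theorem 3.1 bounds the data required and makes no claim about running time.

## 4. Lower bounds

This section works in the ball model. All hard laws come from one embedding.

**Lemma 4.1** (Embedding). *Let $y\ge0$ and $\mathbb E\xi\xi^\top\preceq4I$. Let $(Y,Z)$ equal $0$ with probability $1-p$, and $\pm(y,\xi)/2$ with probability $p/2$ each. This law belongs to $\mathcal P$, and*
$$4f_0(x)=\phi(x):=\mathbb E|y+\langle x,\xi\rangle|.$$

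*Proof.* Positive and negative losses each have probability at most $p/2$. Thus $f_0=\mathbb E\max(L,0)/p=\phi/4$. Ranks in $(p/2,3p/2)$ fall in the atom $\{L(x)=0\}$, on which $Z$ has mean zero by symmetry. Finally, $\mathrm{ES}_\alpha(\langle u,Z\rangle^2)=\mathbb E\langle u,\xi\rangle^2/4\le\|u\|^2$. $\square$

We call the observations of the form $\pm(y,\xi)/2$ *active*.

### 4.1. The price of engine error

The next two lemmas are proved in Appendix A. Write $m_i(A)$ for the $i$th moment of a law $A$, and $\varphi$ for the standard normal density. Let $u_i$ be the $i$th moment of the uniform law on $[-1,1]$.

**Lemma 4.2** (Moment correction). *If $\sum_{i=1}^{J-1}J^i|e_i|/i!\le J^{-2}$, there is a law on $[-1,1]$ with density at most $1$ and moments $u_i+e_i$ for $1\le i<J$.*

For a unit vector $v\in\mathbb R^D$, let $Q_{A,v}$ be the law of $tv+G^\perp$. Here $t\sim A$, and $G^\perp$ is an independent standard Gaussian vector in $v^\perp$.

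**Lemma 4.3** (Hidden direction). *Let $0\le j<J$, $S\ge4J$ and $D\ge S^{24}$. Consider two priors on laws $A$ whose densities are at most $2\varphi+S\mathbf 1_{[-S,S]}$. Suppose both priors give the same mean to $\prod_{l=1}^jm_{i_l}(A)$ whenever $0\le i_1,\dots,i_j<J$. Draw $A$ from either prior, draw an independent uniform unit vector $v$, and observe $j$ independent draws from $Q_{A,v}$. The two resulting laws are within $2D^{-J/8}$ in total variation.*

**Theorem 4.1** (The cube root is necessary). *There are absolute constants $c,C_0>0$ with the following property. Let $\gamma,\delta\in(0,1]$ and $1\le H\le\infty$. If*
$$N\le n^{1-\gamma},\qquad n^\gamma\ge\big(2/(\gamma\delta)\big)^{C_0},\tag{4.1}$$
*then, already for $M=1$,*
$$W_H(\delta)\ge c\gamma^4\psi_H(\delta).$$

*Proof.* Write $\psi=\psi_H(\delta)$, so that $\sqrt\delta\le\psi\le1$. Set
$$J=\lceil64/\gamma\rceil,\qquad\varepsilon=10^{-4}J^{-4}\psi,\qquad y=\max\{\varepsilon,1/H\},\qquad\theta=4J^4\varepsilon^2,$$
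$$S=343J^8\varepsilon^{-3},\qquad D=\lfloor n^{\gamma/2}\rfloor,\qquad B=\lfloor n/D\rfloor.$$
Since $S\le C\gamma^{-20}\delta^{-3/2}$, condition (4.1) gives $D\ge S^{24}$ for a large enough $C_0$.

*Step 1 (sectors and engine).* Divide $BD$ coordinates into $B$ sectors of dimension $D$. Sector $i$ has a law $A_i$ on $\mathbb R$ and a unit vector $v_i$. To generate $\xi$, choose a uniform sector $i$, draw $G\sim Q_{A_i,v_i}$, put $\sqrt B\,G$ in that sector, and put zeros elsewhere. Then apply Lemma 4.1.

The engine $f$ takes every $A_i$ to be standard normal. Writing $x_i$ for the part of $x$ in sector $i$,
$$4f(x)=\frac1B\sum_{i=1}^B\chi(\sqrt B\|x_i\|),\qquad\chi(r)=\int|y+rt|\varphi(t)\,dt\ge y.$$
With $z=y/r$, differentiation gives $\chi'(r)/r=2z\varphi(z)/y$ and $\chi''(r)=2z^3\varphi(z)/y$. Both lie in $[0,1/y]$. Hence $\nabla f$ is $H$-Lipschitz.

*Step 2 (base laws).* We use two kinds of base law, both with second moment $1$.

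For $|m|\le1/2$, the *tilted law* with mean $m$ has density
$$\big(1+m\sqrt{\pi/2}\,\operatorname{sgn}t\big)\varphi(t).$$

The *flat laws*, with means $\pm\varepsilon$, are the laws of $\pm(\varepsilon+\zeta)$. Here $\zeta$ is uniform on $[-6/\varepsilon,6/\varepsilon]$ with probability $\theta_1$, and uniform on $[-\varepsilon/2,\varepsilon/2]$ otherwise. Choose $\theta_1\le\varepsilon^2/12$ so that $\mathbb E\zeta^2=1-\varepsilon^2$. Then $\mathbb E|\zeta|\le\varepsilon/2$, and
$$\mathbb E|y-(\varepsilon+\zeta)|\le y-\varepsilon/2.\tag{4.2}$$
The flat laws have density at most $1/\varepsilon$ and support in $[-7/\varepsilon,7/\varepsilon]$. Every base law therefore has $|m_i|\le(7J/\varepsilon)^i$ for $i<J$.

*Step 3 (two priors).* Under each prior the sectors are independent. Each $v_i$ is uniform and independent of the base law. A sector is *marked* with probability $\theta$.

- Under $\Pi_0$, an unmarked sector has the standard normal base law. A marked sector has a tilted law with $2m$ uniform on $[-1,1]$.
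- Under $\Pi_1$, an unmarked sector has one of the two flat laws, with equal probabilities. A marked sector has a tilted law with $2m$ drawn from the law in Lemma 4.2 for
$$e_i=-\frac{1-\theta}{\theta}(2\varepsilon)^i\,\mathbf 1\{i\text{ even}\}.$$

The lemma applies because $\theta^{-1}(\cosh(2J\varepsilon)-1)\le4J^2\varepsilon^2/\theta=J^{-2}$. By construction, the mean of the base law has the same first $J-1$ moments under both priors.

*Step 4 (equalizing higher moments).* For a base law $A$, apply Lemma 4.2 with
$$e_1=e_2=0,\qquad e_i=-(1-S^{-2})S^{2-i}m_i(A)\quad(3\le i<J).$$
Its condition holds because
$$S^2\sum_{i\ge3}\frac1{i!}\Big(\frac{7J^2}{\varepsilon S}\Big)^i\le\frac{343J^6}{\varepsilon^3S}=J^{-2}.$$
Dilate the resulting law by $S$ to obtain $A'$, and give the sector the law
$$A^\sharp=(1-S^{-2})A+S^{-2}A'.$$
Its moments are
$$m_1(A^\sharp)=(1-S^{-2})m_1(A),\qquad m_2(A^\sharp)=\tfrac43-S^{-2},\qquad m_i(A^\sharp)=S^{i-2}u_i\quad(3\le i<J).$$
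Only the first depends on $A$. By Step 3, the priors on $A^\sharp$ satisfy the moment condition of Lemma 4.3 for every $j<J$. They also satisfy its density bound. Moreover, $\mathbb E\xi\xi^\top\preceq\frac43I$, so every resulting return law lies in $\mathcal P$.

The correction barely changes risk. For $x\in\mathbb B$, the mean of $|\langle x,\xi\rangle|$ is at most $1$ under the base laws and at most $S$ under the laws $A'$. Thus $\phi(x)$ changes by at most
$$S^{-2}(1+S)\le\varepsilon^3.\tag{4.3}$$

*Step 5 (risk under the two priors).* By Markov's inequality, at most a fraction $20\theta$ of sectors is marked, with probability at least $0.95$. Work on this event.

For a standard Gaussian $G$ and any linear form $a$, symmetry gives
$$\Big|\mathbb E\big[\operatorname{sgn}\langle v,G\rangle\,|y+a(G)|\big]\Big|\le\tfrac12\,\mathbb E\Big||y+a(G)|-|y-a(G)|\Big|\le y.$$
Tilting one sector therefore changes $\phi$ by at most $y/B$, at every portfolio. Under $\Pi_0$, (4.3) now gives
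$$\sup_{\mathbb B}|\phi-4f|\le20\theta y+\varepsilon^3\le81J^4\varepsilon^2y\le\min\{\delta,\ \varepsilon/100\}.$$
The last inequality uses $J^4\varepsilon=10^{-4}\psi$, $y\le1$ and $\psi^2y\le\delta$. Consequently,
$$d_{\mathbb B}(f,f_0)\le\delta,\qquad\min_{\mathbb B}\phi\ge y-0.01\varepsilon.\tag{4.4}$$

Under $\Pi_1$, at least $99\%$ of sectors are flat. Take $x_i=\mp v_i/\sqrt B$ in a flat sector of mean $\pm\varepsilon$, and zero elsewhere. This portfolio lies in $\mathbb B$, so (4.2) and (4.3) give
$$\min_{\mathbb B}\phi\le y-0.49\varepsilon.\tag{4.5}$$

*Step 6 (the priors are indistinguishable).* Give the observer the holdout and $\lceil2000\varepsilon^{-2}\rceil\le S$ additional independent copies of $\xi$. Activity indicators, signs and sector labels have the same law under both priors.

Since $N\le n/D^2$, $D^2\le n$ and $B\ge n/(2D)$, the expected number of observations in a given sector is at most
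$$(N+S)/B\le2(1+S)/D\le D^{-1/2}.$$
The probability that some sector receives at least $J$ observations is therefore at most $nD^{-J/2}$. Outside this event, condition on the indicators, signs and labels, and apply Lemma 4.3 to each of the independent sectors. The two laws of all observations have total variation distance at most
$$nD^{-J/2}+2nD^{-J/8}\le3/n\le1/2,\tag{4.6}$$
because $D\ge n^{\gamma/4}$ and $J\ge64/\gamma$.

*Step 7 (a narrow certificate would distinguish them).* Suppose a valid rule has width at most $\varepsilon/25$. Run it on the holdout. Estimate $\phi(\hat x)$ by the mean $\hat\phi$ of $|y+\langle\hat x,\xi\rangle|$ over the additional copies. Each term has conditional variance at most $4/3$. Hence $|\hat\phi-\phi(\hat x)|\le0.15\varepsilon$ with probability at least $0.95$.

Under $\Pi_0$, (4.4) and the width guarantee imply
$$\hat\phi-4\hat\Gamma\ge y-0.32\varepsilon$$
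with probability at least $0.8$. Under $\Pi_1$, (4.5) and validity imply
$$\hat\phi-4\hat\Gamma\le y-0.34\varepsilon$$
with probability at least $0.8$. The total variation distance would be at least $0.6$, contradicting (4.6). Thus $W_H(\delta)\ge\varepsilon/25\ge c\gamma^4\psi$. $\square$

### 4.2. The sampling terms

The remaining bounds use standard testing arguments.

**Proposition 4.1** (Exact libraries). *For $1\le M\le n$ and $1\le H\le\infty$,*
$$W_H(0)\ge c\min\Big\{1,\sqrt{(M+\sqrt n)/N}\Big\}.$$

*Proof.* In Lemma 4.1, take $y=\sqrt n$. Let $\xi\in\{-1,1\}^n$ have independent coordinates and mean $\mu$, with $\|\mu\|\le1$. On $\mathbb B$,
$$f_0(x)=\tfrac14(y+\langle\mu,x\rangle),\qquad r_0(x)=\tfrac14(\|\mu\|+\langle\mu,x\rangle).$$
Give the first $k$ coordinates of $\mu$ the values $\pm\varepsilon/\sqrt k$, with independent fair signs, and set the others to zero. The number $\nu$ of active observations is at most $100N$ with probability at least $0.99$.

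Given such a $\nu$, the posterior mean of each sign has expected absolute value equal to the total variation distance between its two sample laws. This is at most $((1+\varepsilon^2/k)^\nu-1)^{1/2}$, hence at most $0.01$ if $N\varepsilon^2/k$ is sufficiently small. By Cauchy–Schwarz, every rule then has $\mathbb E[\langle\mu,\hat x\rangle\mid\nu]\ge-\varepsilon/10$. Thus $\mathbb Er_0(\hat x)\ge0.22\varepsilon$. Since $r_0\le\varepsilon/2$,
$$\mathbb P\big(r_0(\hat x)>\varepsilon/20\big)\ge1/3.\tag{4.7}$$

For $M\ge2$, take $k=M-1$ and $\varepsilon=c\min\{1,\sqrt{k/N}\}$. Use $M$ one-scenario engines whose gradients are the vertices of a simplex containing the unit ball of $\mathbb R^k$. Every $f_0$ in the prior equals a mix up to a constant. Width at most $\varepsilon/20$ would bound the probability in (4.7) by $2\beta$, a contradiction.

For the other term, take $k=n$, $\varepsilon=c\min\{1,n^{1/4}/\sqrt N\}$, and the single engine corresponding to $\mu=0$. By (4.7) and validity, $\hat\Gamma>\varepsilon/20$ with probability at least $0.23$ under the prior. Given $\nu\le100N$, the chi-square divergence of the mixture from the law with $\mu=0$ is at most
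$$\cosh(\nu\varepsilon^2/n)^n-1\le\exp\big(\nu^2\varepsilon^4/(2n)\big)-1\le0.01.$$
The unconditional total variation distance is at most $0.06$. So $\hat\Gamma>\varepsilon/20$ with probability greater than $\beta$ when the engine is exact. $\square$

**Corollary 4.2** (Sharp certification rate). *Fix $\gamma\in(0,1]$ and $\beta\in(0,1/10]$. In the ball model, let $n$ be sufficiently large in terms of $\gamma$, and suppose that*
$$1\le M\le n,\qquad N\le n^{1-\gamma},\qquad n^{-\gamma/(2C_0)}\le\delta\le1,\qquad1\le H\le\infty.$$
*Then, with constants depending only on $\gamma$ and $\beta$,*
$$W_H(\delta)\asymp\min\Big\{1,\ \min\{\delta^{1/3},\sqrt{H\delta}\}+\sqrt{\frac{M+\sqrt n}N}\Big\}.$$

*Proof.* The upper bound follows from Proposition 3.1 and $r_0\le2$. For the lower bound, (4.1) holds and $W_H(\delta)\ge W_H(0)$. Combine Theorem 4.1 with Proposition 4.1. $\square$

### 4.3. Certifying the engine is harder

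In the short-holdout regime, the certificate cannot be obtained by first bounding the engine discrepancy.

**Proposition 4.2** (Uniform audits). *Let $N\le10^{-4}n$. There is a law $P\in\mathcal P$, with ES function $f$, such that every level-$(1-\beta)$ upper confidence bound for $d_{\mathbb B}(f,f_0)$ over $\mathcal P$ exceeds $0.09$ with probability at least $0.8$ under $P$.*

*Proof.* Use Lemma 4.1 with $y=0$. Let $\xi$ be standard Gaussian under $P$. Under the alternatives, let it be centered Gaussian with covariance $I-\frac34vv^\top$, where $v$ is uniform on the sphere. Comparing $x=0$ with $x=v$ gives $d_{\mathbb B}(f,f_0)\ge\frac18\sqrt{2/\pi}>0.09$.

Given $\nu\le100N$ active observations, one plus the chi-square divergence of the mixture equals
$$\mathbb E\big(1-\tfrac9{16}\langle v,v'\rangle^2\big)^{-\nu/2}\le\mathbb Ee^{\nu\langle v,v'\rangle^2}\le(1-2\nu/n)^{-1/2},$$
where $v'$ is an independent copy of $v$. The last step uses $\mathbb E\langle v,v'\rangle^{2i}\le(2i-1)!!/n^i$. The unconditional total variation distance is below $0.07$, which proves the claim. $\square$

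## 5. Conclusion

An untrusted engine library can support a regret certificate from a holdout too short to certify the library itself. In the ball model and the range of Corollary 4.2, the price of engine error $\delta$ has order $\delta^{1/3}$. Bounded engine curvature improves this to order $\sqrt\delta$. The linear dependence enjoyed by the true regret is unattainable in either case.

The lower bounds are worst-case statements about the ball, and the constant $C_0$ obtained here is large. They do not apply to the long-only simplex with uniformly bounded returns. Open questions include the sharp exponent under sub-Gaussian returns, the price of engine error when $N\ge n$, efficient computation of stress portfolios, and serially dependent holdouts.

## Appendix A. Proofs of auxiliary results

### Appendix A.1. Batch error

*Proof of Lemma 2.1.* Fix $x$ and put $g(t)=\mathbb E[Z\mid U_x\le t]$, so that $g(p)=g_0(x)$. Since $p\le1/2$ and $pb\ge1$, we have $k<b$. Let $t$ be the $(k+1)$st smallest rank in the batch. It has the $\mathrm{Beta}(k+1,b-k)$ law, which gives
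$$0\le\mathbb Et-p\le2/b,\qquad\mathbb E(t-p)^2\le7p/b,\qquad\mathbb E(p/t)=pb/k\le1.$$
Hence $\mathbb E[(t-p)^2/t]=\mathbb Et-2p+p^2b/k\le2/b$. For
$$Q=\frac{(t-p)^2}{p\min(t,p)},$$
it follows that $\mathbb EQ\le9/(pb)$.

Given $t$ and the selected indices, the selected vectors are i.i.d. with the law of $Z$ given $U_x\le t$. Put $\zeta_2=\hat g(x)-g(t)$. By (2.1),
$$\mathbb E\zeta_2\zeta_2^\top\preceq\mathbb E\frac{\max(p,t)}{kt}\,I\preceq\frac2{pb}I.$$

Put $\zeta_1=g(t)-g(p)$. For fixed $t$, the weight $\mathbf 1\{U_x\le t\}/t-\mathbf 1\{U_x\le p\}/p$ has second moment $|1/t-1/p|$. It vanishes outside an event of probability $\max(t,p)$. Cauchy–Schwarz and (2.1) give
$$\|\zeta_1\|^2\le\frac{|t-p|}{\min(t,p)}\le\sqrt{Q(1+p/t)}.\tag{A.1}$$
Thus $\mathbb E\|\zeta_1\|^2\le\sqrt{18/(pb)}$ under Assumption 2.1 alone.

Now add Assumption 2.2. If $|t-p|\le p/2$, the identity
$$t\zeta_1=\int_p^t\big(\mathbb E[Z\mid U_x=r]-g(p)\big)\,dr$$
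gives $\|\zeta_1\|^2\le4(t-p)^2/t^2\le8Q$. Otherwise, (A.1) gives $\|\zeta_1\|^2\le2Q$. Therefore $\mathbb E\|\zeta_1\|^2\le72/(pb)$.

Finally, $\hat g$ and $g_0$ are subgradients of the convex functions $\hat f$ and $f_0$. Integrating their difference along the segment from $x'$ to $x$ and applying Minkowski's inequality proves the claim about ES differences. $\square$

### Appendix A.2. Moment correction

*Proof of Lemma 4.2.* Define a linear functional on polynomials of degree less than $J$ by $\mathcal L(1)=0$ and $\mathcal L(t^i)=e_i$. The Legendre polynomials satisfy $|P_l|\le1$ on $[-1,1]$ and $|P_l'(0)|\le l$. Their differential equation gives
$$P_l^{(i+2)}(0)=-\big(l(l+1)-i(i+1)\big)P_l^{(i)}(0).$$
Thus $|P_l^{(i)}(0)|\le J^i$ for $l<J$, and $|\mathcal L(P_l)|\le J^{-2}$. Since $\sum_{l=1}^{J-1}(2l+1)<J^2$, the function
$$\frac12\Big(1+\sum_{l=1}^{J-1}(2l+1)\mathcal L(P_l)P_l(t)\Big)$$
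takes values in $[0,1]$ on $[-1,1]$. By orthogonality, it integrates to one and has the required moments. $\square$

### Appendix A.3. Hidden direction

*Proof of Lemma 4.3.* Let $a$ be the density of $A$ divided by $\varphi$. The density bound gives $a\le e^{S^2}$, and hence $\int a^2\varphi\le e^{S^2}$. Expand $a=\sum_k\hat a_k\mathsf h_k$ in the orthonormal Hermite polynomials, so that $\hat a_k=\mathbb E_A\mathsf h_k$.

For a standard normal $G$, we have $\sqrt{k!}\,\mathsf h_k(t)=\mathbb E(t+\mathrm iG)^k$. For $k\ge1$, the $L^k$ norms of $G$ and of $t\sim A$ are at most $\sqrt k$ and $S+2\sqrt k$. Using $k!\ge(k/e)^k$,
$$|\hat a_k|\le\frac{(S+3\sqrt k)^k}{\sqrt{k!}}\le(4S)^k.\tag{A.2}$$

For $\mathbf k=(k_1,\dots,k_j)$, let $c_{\mathbf k}$ be the difference between the two prior means of $\prod_l\hat a_{k_l}$, and write $|\mathbf k|=\sum_lk_l$. The moment hypothesis gives $c_{\mathbf k}=0$ for $|\mathbf k|<J$. Parseval's identity and Jensen's inequality give $\sum_{\mathbf k}c_{\mathbf k}^2\le4e^{JS^2}$.

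Relative to standard Gaussian measure, each mixture has density $\mathbb E_{A,v}\prod_la(\langle v,G_l\rangle)$. For unit vectors $v,v'$,
$$\mathbb E\big[\mathsf h_k(\langle v,G_l\rangle)\,\mathsf h_{k'}(\langle v',G_l\rangle)\big]=\mathbf 1\{k=k'\}\langle v,v'\rangle^k.$$
The squared $L^2$ distance between the two mixture densities is therefore
$$\sum_{|\mathbf k|\ge J}c_{\mathbf k}^2\,\mathbb E\langle v,v'\rangle^{|\mathbf k|},\tag{A.3}$$
with $v,v'$ independent and uniform. Odd moments of $\langle v,v'\rangle$ vanish. Its even moments decrease, and the moment of even order $K$ is at most $(K/D)^{K/2}$.

Choose an even $K_0\in[JS^2,2JS^2]$. There are at most $J^K$ multi-indices of total degree $K$. By (A.2), the degrees from $J$ to $K_0$ contribute at most
$$4\sum_{K=J}^{K_0}\Big(16JS^2\sqrt{K_0/D}\Big)^K\le4\sum_{K\ge J}D^{-K/4}\le8D^{-J/4}.$$
The higher degrees contribute at most
$$4e^{JS^2}(K_0/D)^{K_0/2}\le4(e^2K_0/D)^{K_0/2}\le4D^{-J/4}.$$
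Both estimates use $D\ge S^{24}$ and $S\ge4J$. Thus (A.3) is at most $12D^{-J/4}$. Total variation is at most half its square root. $\square$
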